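# Exact limit laws for the higher-order variances of Dirichlet priors with smooth positive base density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Dirichlet process $p$ on the real line whose parameter $\alpha$ has a positive $C^1$ density, with superexponential tails and a logarithmic derivative of polynomial growth. The mean and the variance of $p$ are the first terms of the sequence $(M_n,V_n)$ of its recurrence coefficients. We compute the limit laws of $M_n$ and $V_n$ through an explicit Fredholm determinant. The two laws satisfy an identity in which $\alpha$ does not appear, a counterpart at $n=\infty$ of the Cifarelli–Melilli identity. An application to generalized Gibbs states of the Toda lattice with polynomial potential is included.

*Key words and phrases.* Dirichlet process, distribution of the variance, Hankel determinants, Fredholm determinants, Toda lattice.

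## 1. Introduction

The subject of this paper is the distribution of the random variables
$$V_n=\frac{\Delta_{n+1}\Delta_{n-1}}{\Delta_n^2},\qquad \Delta_n=\det\Big[\int x^{i+j}p(dx)\Big]_{i,j=0}^{n-1},\qquad \Delta_0=1,$$
where $p$ is a Dirichlet process [Ferguson (1973)] whose parameter $\alpha$ has total mass $a$. The variable $V_1$ is the variance of $p$, and $V_1\cdots V_n$ is the residual variance in the regression of $x^n$ on $1,x,\dots,x^{n-1}$. If $\pi_0,\pi_1,\dots$ are the orthonormal polynomials of $p$, then
$$x\pi_{n-1}=\sqrt{V_n}\,\pi_n+M_n\pi_{n-1}+\sqrt{V_{n-1}}\,\pi_{n-2},$$
and $M_1$ is the mean of $p$. We call $M_n$ and $V_n$ the mean and the variance of order $n$.

The law of $M_1$ was found by Cifarelli and Regazzini (1990). Cifarelli and Melilli (2000) obtained the law of $V_1$ from an identity which, under moment conditions, reads
$$\mathrm E\,e^{z(M_1-M_1')}=\mathrm E\,{}_0F_1(a;z^2V_1),\tag{1}$$
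a prime denoting an independent copy. Further work on $V_1$ is due to Lijoi and Regazzini (2004), Epifani, Guglielmi and Melilli (2006) and Dolera and Favaro (2026). For higher orders, Nakano, Trinh and Trinh (2026) treat three special families of parameters, coming from the Gaussian, Laguerre and Jacobi ensembles, for which the coefficients are built from independent variables. For other parameters, including the normal one, $V_n$ is a rational function of $2n$ dependent random moments, and we know of no explicit formula for its limit law.

We find this law for every $\alpha(dx)=\rho(x)\,dx$ such that
$$\rho>0,\quad \rho\in C^1(\mathbb R),\quad \rho'/\rho\ \text{ has polynomial growth},\quad \sup_x e^{t|x|}\rho(x)<\infty\ \text{ for all }t.\tag{2}$$
Normal densities and their finite mixtures qualify, with any total mass. Parameters supported by a half-line, as in Cifarelli and Melilli (2000), are not covered.

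Under (2), $(M_n,V_n)$ converges in law to a pair $(M,V)$. Theorem 3.1 expresses the laws of $M$ and $V$ through the Fredholm determinant of the kernel $-\mathrm{Ei}(z(x-y))$ on $L^2(2\alpha)$, where $\mathrm{Ei}$ is the exponential integral. Theorem 3.2 shows that, for $z>0$,
$$\mathrm E\,e^{z(M-M')}=2z\,\mathrm E\Big[\sqrt V\,I_1(2z\sqrt V)K_0(2z\sqrt{V'})+\sqrt{V'}\,I_0(2z\sqrt V)K_1(2z\sqrt{V'})\Big],\tag{3}$$
where $I_\nu$ and $K_\nu$ are the modified Bessel functions. As in (1), the variance is tied to the difference of two independent means. In (3), however, not even the total mass appears.

These results also bear on the Toda lattice, where $M_n$ is the momentum of a particle and $V_n$ is the force between neighbours. Spohn (2020) and Guionnet and Memin (2022) computed averages of conserved quantities in its generalized Gibbs states. Our formulas give the whole distribution of the momentum and of the force (Remark 3.3). Exact one-point functions of this kind have been derived in the physics literature for the sinh-Gordon model and the Bose gas [Lukyanov (2001), Negro and Smirnov (2013), Bastianello, Piroli and Calabrese (2018)].

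The convergence of $(M_n,V_n)$ is only a preparatory step. We obtain it from the tridiagonal matrix model already used by Spohn, by Guionnet and Memin and by Nakano, Trinh and Trinh. The formulas come from two further observations. Cutting the limiting Jacobi matrix produces a Dirichlet process with the *doubled* parameter $2\alpha$, tilted by an explicit factor. This factor then cancels the weight in the integral of Dixon (1905) and Anderson (1991).

Section 2 collects the tools. Section 3 states the basic proposition and derives the main results from it. Section 4 proves the proposition.

## 2. Preliminaries

We assume (2) throughout and put
$$U(x)=\int\log|x-y|\,\alpha(dy),\qquad W=2U-\log\rho .$$
The letter $C$ denotes a constant that may change from line to line. By (2), $U$ is $C^1$ and bounded below, and $|U'(x)|\le C/(1+|x|)$. Hence $U$ and $W$ belong to the class $\mathscr F$ of $C^1$ functions whose derivative has polynomial growth. The measure $\beta=2\alpha$ also satisfies (2), and its function $W$ is $W+2U-\log 2$.

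Let $\mathscr P$ be the space of probability measures on $\mathbb R$ with all moments finite. Convergence in $\mathscr P$ means weak convergence together with convergence of all moments. The law of the Dirichlet process is denoted by $\mathcal D_\alpha$. We use two standard facts.

1. The image of $(h_1h_2)^{a-1}dh_1dh_2\,\mathcal D_\alpha(dp_1)\mathcal D_\alpha(dp_2)$, $h_1,h_2>0$, under $t=h_1+h_2$, $u=(h_1p_1+h_2p_2)/t$ is $B(a,a)\,t^{2a-1}dt\,\mathcal D_{2\alpha}(du)$. This is the additivity of gamma processes.

2. Let $\alpha_N$ be possibly random measures, with nonrandom total masses, that converge weakly in probability to $\alpha$. Suppose $\sup_N\mathrm E\int|x|^kd\alpha_N<\infty$ for each $k$. Then the mixtures $\mathrm E\,\mathcal D_{\alpha_N}$ converge weakly to $\mathcal D_\alpha$ on $\mathscr P$. For the weak topology this is Theorem 4.16 of Ghosal and van der Vaart (2017), and the moment bounds give tightness in $\mathscr P$.

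Write $G_p(\zeta)=\int(\zeta-x)^{-1}p(dx)$. A nondegenerate $p\in\mathscr P$ with mean $m$ and variance $v$ satisfies
$$G_p(\zeta)=\frac1{\zeta-m-vG_q(\zeta)}$$
for a unique $q\in\mathscr P$ [Akhiezer (1965)]. We then write $p=[m,v,q]$ and $p^{t}=[m+t,v,q]$. The map $(m,v,q)\mapsto p$ is a homeomorphism of $\mathbb R\times(0,\infty)\times\mathscr P$ onto the nondegenerate elements of $\mathscr P$. The Jacobi matrix of $p$ has diagonal entries $M_n$ and off-diagonal entries $\sqrt{V_n}$. Deleting its first row and column gives the Jacobi matrix of $q$.

If $p$ has finitely many atoms $x_i$, the zeros $y_j$ of $G_p$ interlace with them, and we set
$$\tau_p(\phi)=\sum_i\phi(x_i)-\sum_j\phi(y_j).$$
Suppose $p$ is the spectral measure of a finite symmetric matrix $J$ at a coordinate vector, and $J'$ is obtained by deleting the corresponding row and column. Then $G_p(\zeta)=\det(\zeta-J')/\det(\zeta-J)$, so that
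$$\tau_p(\phi)=\operatorname{tr}\phi(J)-\operatorname{tr}\phi(J').\tag{4}$$
In particular $\tau_p(x)=m$ and $\tau_p(x^2)=m^2+2v$. The next lemma is a form of the Markov–Krein correspondence [Kerov (1998)].

**LEMMA 2.1.** *For $\phi\in\mathscr F$, the function $p\mapsto\tau_p(\phi)$ extends continuously to $\mathscr P$. Moreover, for $t>0$,*
$$|\tau_p(U)|\le C\log\Big(2+\int x^2dp\Big),\qquad |\tau_{p^t}(U)-\tau_p(U)|\le C\log(2+t).\tag{5}$$

PROOF. For finitely supported $p$ put $\theta_p(x)=1\{x>0\}-1\{G_p(x)>0\}$. Then $|\theta_p|\le1$, $x\theta_p(x)\ge0$, and
$$\tau_p(\phi)=\phi(0)+\int\phi'\theta_p\,dx,\qquad \zeta G_p(\zeta)=\exp\int\frac{\theta_p(x)}{\zeta-x}\,dx .$$
In particular $2k\int|x|^{2k-1}|\theta_p|\,dx=\tau_p(x^{2k})$, which is a polynomial in the moments of $p$.

Let finitely supported $p_n$ converge to $p$ in $\mathscr P$. The functions $\theta_{p_n}$ are uniformly bounded and have bounded absolute moments of every order. Any weak-star limit point is determined by $G_p$. Hence $\tau_{p_n}(\phi)$ converges to a limit depending only on $p$, and this gives the continuous extension.

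For the first bound, split $\int U'\theta_p\,dx$ at $|x|=(1+\int x^2dp)^{1/2}$ and use $\int|x\theta_p|\,dx\le\int x^2dp$. For the second, the atoms of $p$ and $p^t$ interlace, and their sums differ by $t$. By (4), $\tau_{p^t}(U)-\tau_p(U)$ is therefore the integral of $U'$ over a set of measure $t$. Both bounds extend by continuity. □

Let $\Pi_{N,\eta}$ be the law of $\sum_{i=1}^Nw_i\delta_{x_i}$, where $w$ is Dirichlet with parameters $(\eta,\dots,\eta)$ and, independently, $x$ has density proportional to $\prod_ie^{-W(x_i)}\prod_{i<j}|x_i-x_j|^{2\eta}$. Part (i) below follows from the change of variables of Dumitriu and Edelman (2002). For part (ii) see García-Zelada (2019) and Nakano and Trinh (2020).

**THEOREM 2.1.** *Let $W$ be continuous, with $W(x)/\log|x|\to\infty$ as $|x|\to\infty$.*

(i) *Under $\Pi_{N,\eta}$, the coefficients $M_1,\dots,M_N,V_1,\dots,V_{N-1}$ of the Jacobi matrix $J$ have density proportional to $e^{-\operatorname{tr}W(J)}\prod_{k=1}^{N-1}V_k^{\eta(N-k)-1}$.*

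(ii) *If $N\to\infty$ and $N\eta\to a$, the empirical law of the $x_i$ converges weakly in probability to the unique probability density minimizing*
$$\int Wf+\int f\log f-a\iint\log|x-y|\,f(x)f(y)\,dx\,dy .$$

Finally, we recall the regularized determinant of a Hilbert–Schmidt kernel $L$ on $L^2(\beta)$ [Simon (2005), Chapter 9]:
$$\det{}_2(1+L)=\sum_{n\ge0}\frac1{n!}\int\det\big[L(x_i,x_j)1\{i\ne j\}\big]_{i,j=1}^n\,\beta(dx_1)\cdots\beta(dx_n).$$
It is holomorphic for the Hilbert–Schmidt norm and invariant under transposition. It equals $e^{-\operatorname{tr}L}\det(1+L)$ when $L$ has finite rank, and it is nonzero exactly when $1+L$ is invertible.

Let $f\otimes 1$ denote the kernel $(x,y)\mapsto f(x)$. Then $e^{\int fd\beta}\det_2(1+L+f\otimes1)$ is an affine function of $f\in L^2(\beta)$. If $1+L$ is invertible,
$$e^{\int fd\beta}\det{}_2(1+L+f\otimes1)=\det{}_2(1+L)\Big\{1+\int(1+L)^{-1}f\,d\beta\Big\}.\tag{6}$$
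Both statements follow by continuity from the finite-rank case.

## 3. The main results

For $z\in\mathbb C$ put $e_z(x)=e^{zx}$ and
$$S_z(x,y)=-\log|x-y|-\sum_{k\ge1}\frac{z^k(x-y)^k}{k\cdot k!}.$$
By (2), $S_z$ is an entire function of $z$ with values in the Hilbert–Schmidt operators on $L^2(\beta)$, where $\beta=2\alpha$. Define
$$\Phi_z(f)=e^{\int fd\beta}\det{}_2(1+S_z+f\otimes1),\qquad\Lambda_z(f)=\Phi_z(f)-\Phi_z(0),\qquad Z=\Lambda_0(1).$$
The functional $\Lambda_z$ is linear. For $z>0$, with $\gamma$ denoting Euler's constant, we also put
$$c_z=-\gamma-\log z,\qquad T_z(x,y)=S_z(x,y)+c_z=-\mathrm{Ei}(z(x-y)).$$
The following proposition is proved in Section 4.

**PROPOSITION 3.1.** *Assume (2). Under $\mathcal D_\alpha$, and under every law absolutely continuous with respect to it, $(M_n,V_n)$ converges in law to the same pair $(M,V)$. The variable $V$ has a density, and $|M|$ and $\sqrt V$ have all exponential moments. There are constants $C_1,C_2>0$ such that, for all $z>0$,*
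$$\mathrm E\,K_0(2z\sqrt V)=C_1\Phi_z(c_z),\qquad \mathrm E\,e^{zM}=C_2\Lambda_z(e_z).\tag{7}$$

From it we obtain the two limit laws.

**THEOREM 3.1.** *Assume (2). Then $Z>0$ and, for all $z\in\mathbb C$,*
$$\mathrm E\,I_0(2z\sqrt V)=\sum_{n\ge0}\frac{z^{2n}}{(n!)^2}\mathrm E V^n=\frac{\Lambda_z(1)}Z,\qquad\mathrm E\,e^{zM}=\frac{\Lambda_z(e_z)}Z.\tag{8}$$
*For $z>0$,*
$$\mathrm E\,K_0(2z\sqrt V)=\frac{\Phi_z(c_z)}{Z}=\frac{(e^\gamma z)^{-2a}}Z\,\det{}_2(1+T_z).\tag{9}$$
*With $J_1$ the Bessel function of the first kind, the distribution function of $V$ is*
$$\Pr(V\le v)=\lim_{\varepsilon\downarrow0}\frac{2\sqrt v}Z\int_0^\infty e^{-\varepsilon t^2}J_1(2t\sqrt v)\,\Lambda_{it}(1)\,dt,\qquad v>0.\tag{10}$$

PROOF. Both sides of the second formula in (7) are entire, so it holds for all $z$. At $z=0$ it gives $C_2Z=1$. This proves $Z>0$ and the second part of (8).

The first formula in (7) shows that $\mathrm E K_0(2\sqrt V)$ is finite, and hence so is $\mathrm E|\log V|$. Put $H_j=1+\frac12+\dots+\frac1j$ and $H_0=0$. The series for $K_0$ gives
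$$\mathrm E\,K_0(2z\sqrt V)=c_z\,\mathrm E\,I_0(2z\sqrt V)-\frac12\sum_{j\ge0}\frac{z^{2j}}{(j!)^2}\mathrm E\big[V^j(\log V-2H_j)\big].\tag{11}$$
On the other hand, $\Phi_z(c_z)=c_z\Lambda_z(1)+\Phi_z(0)$. A function on $(0,\infty)$ has at most one representation $c_zA(z)+B(z)$ with $A$ and $B$ entire. Therefore $\mathrm E I_0(2z\sqrt V)=C_1\Lambda_z(1)$, and $z=0$ gives $C_1=1/Z$. This proves (8) and (9).

By (8), $\Lambda_{it}(1)/Z$ is the radial characteristic function of a rotation invariant vector in $\mathbb R^2$ of length $2\sqrt V$. Add to this vector an independent normal one with characteristic function $e^{-\varepsilon t^2}$. By Fourier inversion, the expression under the limit in (10) is the probability that the sum lies in the centred disc of radius $2\sqrt v$. Since $V$ has no atoms, (10) follows. □

The derivative of $T_z$ in $z$ has rank one. This lets us eliminate $\alpha$ from (8) and (9).

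**THEOREM 3.2.** *Assume (2), and let $(M',V')$ be an independent copy of $(M,V)$. Then (3) holds for all $z>0$. Equivalently, for every $n\ge0$,*
$$\frac{\mathrm E(M-M')^{2n}}{(2n)!}=\sum_{j+l=n}\frac{\mathrm E V^l}{(j!\,l!)^2}\;\mathrm E\Big[V^j\big\{1+(j-l)(\log V-2H_j)\big\}\Big].\tag{12}$$

PROOF. Put $k(z)=\mathrm E K_0(2z\sqrt V)$ and $\iota(z)=\mathrm E I_0(2z\sqrt V)$. Since $k(z)>0$, (9) shows that $1+T_z$ is invertible. Write
$$\langle g,f\rangle=\int g\,(1+T_z)^{-1}f\,d\beta .$$
By (6),
$$\Lambda_z(f)=\Phi_z(c_z+f)-\Phi_z(c_z)=\Phi_z(c_z)\langle1,f\rangle.$$
As $S_{-z}$ is the transpose of $S_z$, the same computation gives $\Lambda_{-z}(f)=\Phi_z(c_z)\langle f,1\rangle$. Theorem 3.1 now yields
$$\frac{\iota(z)}{k(z)}=\langle1,1\rangle,\qquad\frac{\mathrm E e^{zM}}{k(z)}=\langle1,e_z\rangle,\qquad\frac{\mathrm E e^{-zM}}{k(z)}=\langle e_{-z},1\rangle .$$
Since $z\,\partial_zT_z(x,y)=-e^{zx}e^{-zy}$, differentiation of the inverse gives
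$$z\frac d{dz}\langle1,1\rangle=\langle1,e_z\rangle\langle e_{-z},1\rangle .$$
Multiplying by $k^2$, we get
$$z(k\iota'-k'\iota)=\mathrm E e^{zM}\,\mathrm E e^{-zM}.\tag{13}$$
This is (3), because $I_0'=I_1$ and $K_0'=-K_1$. If (11) is inserted in (13), the terms containing $c_z$ cancel, and the coefficient of $z^{2n}$ gives (12). □

REMARK 3.1. The cases $n=1,2$ of (12) are
$$\operatorname{Var}M=\operatorname{Cov}(V,\log V),\qquad \mathrm E(M-M')^4=12\operatorname{Cov}(V^2,\log V)-24\operatorname{Var}V .$$
Comparing constant terms in (9) and (11) gives $\mathrm E\log V=-2\det_2(1+S_0)/Z$. By Step 3 of Section 4.1, the law of $(V_n)$ is equivalent to that of a stationary ergodic sequence. Since $\Delta_{n+1}/\Delta_n=V_1\cdots V_n$, it follows that almost surely
$$n^{-2}\log\Delta_n\longrightarrow-\det{}_2(1+S_0)/Z .$$

REMARK 3.2. The limit law of $V_n$ is the same under every posterior. Given a sample with distinct values $x_1,\dots,x_k$, the posterior process is proportional to $p_0+\sum_ic_i\delta_{x_i}$, with $p_0\sim\mathcal D_\alpha$ and random $c_i>0$. For any measure $\mu$ with finite moments,
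$$\Delta_n(\mu+c\delta_x)=\Delta_n(\mu)+c\,\Delta_{n-1}\big((\cdot-x)^2\mu\big).$$
The ratio of the second term to the first is $c\sum_{j<n}\pi_j(x)^2$, where the $\pi_j$ are the orthonormal polynomials of $\mu$. It tends to infinity if $\mu$ has infinite support, an exponential moment and no atom at $x$ [Akhiezer (1965)].

Applying this $k$ times, we find that the posterior $V_n$ is asymptotically equivalent to $V_{n-k}(\omega p_0)$, where $\omega(x)=\prod_i(x-x_i)^2$. The gamma process is quasi-invariant under multiplication by $\omega$, since $\int|\log\omega|\,d\alpha<\infty$ [Tsilevich, Vershik and Yor (2001)]. So Proposition 3.1 applies to the normalization of $\omega p_0$.

REMARK 3.3. Let $W_0$ be a nonconstant polynomial of even degree with positive leading coefficient, and let $a>0$. The corresponding minimizer $f$ in Theorem 2.1(ii) solves
$$\log f(x)=2a\int\log|x-y|f(y)\,dy-W_0(x)+\text{const}$$
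[Nakano and Trinh (2020), Guionnet and Memin (2022)]. This gives $f\le C(1+|x|)^{2a}e^{-W_0}$. The integral is then Hölder continuous, hence so is $f$, and so the integral is $C^1$ with bounded derivative. Thus $\rho=af$ satisfies (2), with $W=W_0+\text{const}$.

Consider the stationary sequence of Section 4.1, with doubly infinite Jacobi matrix $J$. Repeated use of (14) in (15) shows that a finite block of coefficients, given the others, has density proportional to
$$\exp\{-\operatorname{tr}W_0(J)\}\prod_nV_n^{a-1},$$
where only the terms involving the block are kept. This is the defining property of a generalized Gibbs state of the Toda lattice with potential $W_0$ and pressure $a$ [Spohn (2020)]. In this state, Theorem 3.1 gives the laws of the momentum and of the force, and (3) relates them whatever $W_0$ and $a$ may be.

We close the section with two examples.

EXAMPLE 3.1. Take $W_0(x)=x^2/2$ in Remark 3.3. Then $M$ is standard normal and $V$ is gamma with shape $a$, in agreement with Nakano, Trinh and Trinh (2026). Here
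$$\iota(z)={}_1F_1(a;1;z^2),\qquad k(z)=\tfrac12\Gamma(a)\Psi(a,1;z^2),$$
where $\Psi$ is Tricomi's function. Formula (13) becomes the classical Wronskian relation $z(k\iota'-k'\iota)=e^{z^2}$.

The left side of (13) depends only on the law of $V$. By scaling and Cramér's theorem, it follows that for any $\alpha$ satisfying (2), $M$ is normal whenever $V$ has a gamma law.

EXAMPLE 3.2. Let $\alpha=aP_0$, where $P_0$ is a fixed probability measure satisfying (2), for instance a normal law. By (8), each moment of $V$ is a ratio of two entire functions of $a$, whose Taylor coefficients are explicit integrals against $P_0$. As $a\to0$, (6) gives
$$\Lambda_z(1)=2a-4a^2\,\mathrm E S_z(\xi,\xi')+O(a^3),$$
with $\xi,\xi'$ independent of law $P_0$. Hence, for $n\ge1$,
$$\mathrm E V^n=a\,\frac{n!\,(n-1)!}{(2n)!}\,\mathrm E(\xi-\xi')^{2n}+O(a^2).$$
To first order in $a$, this agrees with the value of $\mathrm E V_1^n$ given by (1).

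## 4. The proof of Proposition 3.1

Section 4.1 constructs the limit and writes the left sides of (7) as integrals with respect to $\mathcal D_{2\alpha}$. Section 4.2 evaluates these integrals.

### 4.1. Reduction to the parameter $2\alpha$

STEP 1. We show that, for some $c\in(0,\infty)$,
$$\mathcal D_\alpha(dp)=c\,e^{-\tau_p(W)}\,dm\;v^{a-1}dv\;\mathcal D_\alpha(dq),\qquad p=[m,v,q].\tag{14}$$

Take $\eta=a/N$. We first check that $\Pi_{N,\eta}$ and $\Pi_{N-1,\eta}$ converge weakly to $\mathcal D_\alpha$ on $\mathscr P$. Put $f_0=\rho/a$. Up to a constant, the functional in Theorem 2.1(ii) equals
$$\int f\log(f/f_0)-a\iint\log|x-y|\,(f-f_0)(x)\,(f-f_0)(y)\,dx\,dy .$$
The entropy and the logarithmic energy of $f-f_0$ are both nonnegative, so the minimizer is $f_0$. Hence $\eta\sum_i\delta_{x_i}\to\alpha$.

Given the other points, the density of $x_1$ is proportional to $e^{-W}g$, where
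$$g(x)=\prod_{j\ge2}\Big(\frac{|x-x_j|}{1+|x_j|}\Big)^{2\eta}\le(1+|x|)^{2a}.$$
By Jensen's inequality, $\int_{-1}^1g$ is bounded below by a positive constant, uniformly in $N$ and in the $x_j$. Thus $x_1$ has density at most $C(1+|x|)^{2a}\rho(x)$, and fact 2 of Section 2 gives the convergence.

By Theorem 2.1(i) and (4), there are constants $c_N$ with
$$\Pi_{N,\eta}(dp)=c_N\,e^{-\tau_p(W)}\,dm\;v^{\eta(N-1)-1}dv\;\Pi_{N-1,\eta}(dq).$$
Integrate a bounded continuous function $F$ on $\mathscr P$ that vanishes unless $|m|$, $|\log v|$ and $|\tau_p(W)|$ are all less than some $R$. By Lemma 2.1, the left side and the integral multiplying $c_N$ converge to their counterparts in (14). For $R$ large and a suitable $F\ge0$, both limits are positive, so $c_N\to c\in(0,\infty)$. Such functions $F$ determine measures on $\{v>0\}$, and (14) follows.

In particular, the measure $e^{\tau_p(W)}\mathcal D_\alpha(dp)$ is invariant under $p\mapsto p^t$. Applying (14) to $2\alpha$, the same is true of $e^{\tau_p(W+2U)}\mathcal D_{2\alpha}(dp)$. □

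STEP 2. We construct a stationary sequence. On quintuples $(q_-,v_-,m,v_+,q_+)$ define
$$\mathsf Q=c\,e^{-\tau_r(W)}(v_-v_+)^{a-1}\,\mathcal D_\alpha(dq_-)\,dv_-\,dm\,dv_+\,\mathcal D_\alpha(dq_+),\tag{15}$$
where
$$r=\Big[m,\ v_-+v_+,\ \frac{v_-q_-+v_+q_+}{v_-+v_+}\Big].$$
By fact 1 of Section 2 and by (14) for $2\alpha$, the image of $\mathsf Q$ under $r$ is a constant multiple of
$$e^{2\tau_r(U)}\,\mathcal D_{2\alpha}(dr).\tag{16}$$

Put $\|r\|=(\int x^2dr)^{1/2}$. By (5) and the convexity of $s\mapsto\cosh\sqrt s$, for each $t\ge0$,
$$e^{t\|r\|+4|\tau_r(U)|}\le C\cosh\big((t+1)\|r\|\big)\le C\int\cosh\big((t+1)x\big)\,r(dx).\tag{17}$$
The right side is integrable under $\mathcal D_{2\alpha}$. Hence $\mathsf Q$ is finite. Since $|m|$ and $\sqrt{v_+}$ are at most $\|r\|$, they have all exponential moments. We define $(M,V)$ as $(m,v_+)$ under the normalization of $\mathsf Q$. Then $V$ has a density, and
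$$\mathrm E\,e^{zM}=\text{const}\int e^{\tau_r(\phi)}\,\mathcal D_{2\alpha}(dr),\qquad\phi(x)=zx+2U(x).\tag{18}$$

A triple $(p_-,v,p_+)$ defines a two-sided sequence as follows. We put $V_0=v$, and we let $(M_n,V_n)_{n\ge1}$ and $(M_{1-n},V_{-n})_{n\ge1}$ be the coefficients of $p_+$ and $p_-$. When $p_\pm$ are finitely supported, let $J$ be the Jacobi matrix of this sequence and $J_\pm$ those of $p_\pm$, and put
$$\mathcal E(p_-,v,p_+)=\operatorname{tr}W(J)-\operatorname{tr}W(J_-)-\operatorname{tr}W(J_+).$$

A quintuple yields two triples,
$$\big(q_-,\ v_-,\ [m,v_+,q_+]\big)\qquad\text{and}\qquad\big([m,v_-,q_-],\ v_+,\ q_+\big),$$
whose sequences differ by one shift. In both, $r$ is the spectral measure of $J$ at the site carrying $m$. By (4), $\mathcal E=\tau_r(W)-\tau_{p_+}(W)$ for the first triple, and $\mathcal E=\tau_r(W)-\tau_{p_-}(W)$ for the second. By Lemma 2.1, $\mathcal E$ extends continuously to all nondegenerate $p_\pm$, and both formulas remain valid. Therefore, by (14), both triples have under $\mathsf Q$ the image measure
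$$\mathsf P=e^{-\mathcal E(p_-,v,p_+)}\,\mathcal D_\alpha(dp_-)\;v^{a-1}dv\;\mathcal D_\alpha(dp_+).\tag{19}$$
Under the normalization $\bar{\mathsf P}$ of $\mathsf P$, the sequence $(M_n,V_n)_{n\in\mathbb Z}$ is thus stationary, and each term has the law of $(M,V)$. □

STEP 3. We prove the convergence. Let $g$ be measurable with finitely many values, and put $Y_n=g(M_n,V_n)$. The past and future tail $\sigma$-fields of a finite-valued stationary sequence coincide up to null sets [Rokhlin and Sinai (1961)]. A future tail event of $(Y_n)$ therefore agrees almost surely with an event depending on $p_+$ and with an event depending on $p_-$.

By (19), $\bar{\mathsf P}$ is equivalent to a probability under which $p_-$ and $p_+$ are independent. Such an event is therefore trivial, and $(Y_n)$ is mixing. As $g$ is arbitrary, $(M_n,V_n)$ is mixing.

Again by (19), the law of $p_+$ is equivalent to $\mathcal D_\alpha$. Under any law absolutely continuous with respect to $\mathcal D_\alpha$, the sequence $(M_n,V_n)_{n\ge1}$ thus has a density $\psi$ with respect to its stationary law. For bounded measurable $F$, mixing gives
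$$\int\psi\,F(M_n,V_n)\,d\bar{\mathsf P}\longrightarrow\mathrm E\,F(M,V).\qquad\square$$

STEP 4. We show that, for $z>0$ and $\phi$ as in (18),
$$\mathrm E\,K_0(2z\sqrt V)=\text{const}\int_0^\infty\frac{t^{2a-1}}{\Gamma(2a)}\int e^{\tau_u(\phi)-\tau_{u^t}(\phi)}\,\mathcal D_{2\alpha}(du)\,dt.\tag{20}$$

The idea is to cut the bond between sites $0$ and $1$ by a perturbation of rank one. For $h_+>0$ put
$$h_-=\frac v{h_+},\qquad t=h_-+h_+,\qquad\tilde p_\pm=p_\pm^{\,h_\pm},\qquad\tilde u=\frac{h_-\tilde p_-+h_+\tilde p_+}t,$$
and define $u$ by $u^t=\tilde u$. We claim that
$$\mathcal E+\sum_\pm\big\{\tau_{p_\pm}(W)-\tau_{\tilde p_\pm}(W)\big\}=\tau_u(W)-\tau_{\tilde u}(W).\tag{21}$$

By continuity, it is enough to treat finitely supported $p_\pm$. Let $w$ be the vector with entries $\sqrt{h_-}$ at site $0$, $-\sqrt{h_+}$ at site $1$ and zero elsewhere. Then $\tilde J=J+ww^{\top}$ is the direct sum of the Jacobi matrices of $\tilde p_-$ and $\tilde p_+$. So the left side of (21) is $\operatorname{tr}W(J)-\operatorname{tr}W(\tilde J)$. The spectral measure of $\tilde J$ at $w/\sqrt t$ is $\tilde u$, whence
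$$\frac{\det(\zeta-J)}{\det(\zeta-\tilde J)}=1+tG_{\tilde u}(\zeta)=\frac{G_{\tilde u}(\zeta)}{G_u(\zeta)} .$$
Comparing zeros and poles proves (21).

Now consider the measure $\mathsf P\otimes dh_+/h_+$. We have
$$v^{a-1}dv\,\frac{dh_+}{h_+}=(h_-h_+)^{a-1}dh_-\,dh_+ .$$
By (21) and the first invariance in Step 1, its image in the variables $(h_\pm,\tilde p_\pm)$ is
$$e^{\tau_{\tilde u}(W)-\tau_u(W)}(h_-h_+)^{a-1}dh_-dh_+\,\mathcal D_\alpha(d\tilde p_-)\mathcal D_\alpha(d\tilde p_+).$$
By fact 1, the image in $(t,\tilde u)$ is
$$B(a,a)\,e^{\tau_{\tilde u}(W)-\tau_u(W)}\,t^{2a-1}dt\,\mathcal D_{2\alpha}(d\tilde u).$$
By the second invariance in Step 1, the image in $(t,u)$ is
$$B(a,a)\,e^{2\tau_u(U)-2\tau_{u^t}(U)}\,t^{2a-1}dt\,\mathcal D_{2\alpha}(du).$$
Integrate $e^{-zt}$ against this measure. Since
$$\int_0^\infty e^{-z(h+v/h)}\,\frac{dh}h=2K_0(2z\sqrt v)\qquad\text{and}\qquad\tau_{u^t}(x)-\tau_u(x)=t,$$
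we obtain (20). □

### 4.2. Evaluation of the two integrals

Fix $z>0$ and $\phi(x)=zx+2U(x)$. For a parameter $\nu$ of total mass $b$, put
$$X(\nu)=\int_0^\infty\frac{t^{b-1}}{\Gamma(b)}\int e^{\tau_u(\phi)-\tau_{u^t}(\phi)}\,\mathcal D_\nu(du)\,dt,\qquad Y(\nu)=\frac1{\Gamma(b)}\int e^{\tau_r(\phi)}\,\mathcal D_\nu(dr).$$
The constants in (18) and (20) are positive and do not depend on $z$. It therefore remains to prove that
$$X(\beta)=e^{2a\gamma}\,\Phi_z(c_z),\qquad Y(\beta)=e^{2a\gamma}\,\Lambda_z(e_z).\tag{22}$$

STEP 1. Let $\nu=\sum_{i=1}^N\beta_i\delta_{x_i}$, with $N\ge2$, $x_1<\dots<x_N$ and $\beta_i>0$. Define
$$\omega(y)=e^{-\phi(y)}\prod_l|y-x_l|^{\beta_l},\qquad f_i=\frac{e^{\phi(x_i)}}{\Gamma(\beta_i)}\prod_{l\ne i}|x_i-x_l|^{-\beta_l},\qquad A_{ij}=f_i\int_{x_j}^\infty\frac{\omega(y)}{y-x_i}\,dy .$$
The integrals converge absolutely. Using the change of variables of Dixon and Anderson, we show that
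$$X(\nu)=\det[A_{ij}],\qquad Y(\nu)=\det[A_{ij}+f_i]-\det[A_{ij}].\tag{23}$$

Write $tu=\sum_iq_i\delta_{x_i}$. The measure of integration in $X(\nu)$ becomes $\prod_iq_i^{\beta_i}\,d\log q_i/\Gamma(\beta_i)$. The atoms $y_j$ of $u^t$ are the roots of $\sum_iq_i/(y-x_i)=1$. The map $q\mapsto y$ is a bijection onto $\{x_1<y_1<\dots<x_N<y_N\}$, with inverse
$$q_i=\prod_j|y_j-x_i|\Big/\prod_{l\ne i}|x_l-x_i| .\tag{24}$$
The Jacobian of $y\mapsto(\log q_i)$ is $\det[(y_j-x_i)^{-1}]$, which is positive by Cauchy's formula. Also
$$\tau_u(\phi)-\tau_{u^t}(\phi)=\sum_i\phi(x_i)-\sum_j\phi(y_j).$$
The integrand thus equals $\det[f_i\,\omega(y_j)/(y_j-x_i)]$. Let $A_j$ be the $j$th column of $A$. Integrating column by column gives
$$X(\nu)=\det[A_1-A_2,\dots,A_{N-1}-A_N,A_N]=\det A .$$

For $Y(\nu)$, the weights $r_i$ of $r$ are given by (24) in terms of the $N-1$ zeros $y_j$ of $G_r$. The measure $\prod_id\log(tr_i)$ equals $d\log t\;dr_1\cdots dr_{N-1}/\prod_ir_i$. The Jacobian of $(y_1,\dots,y_{N-1},\log t)\mapsto(\log tr_i)$ is the previous determinant with its last column replaced by ones. It is nonnegative, being the limit of $y_N$ times that determinant as $y_N\to\infty$. The same integration gives
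$$Y(\nu)=\det[A_1-A_2,\dots,A_{N-1}-A_N,f],$$
which is the second formula in (23). □

STEP 2. We discretize $\beta$. For small $\varepsilon>0$, let the $x_i$ be the multiples of $\varepsilon$ in $[-1/\varepsilon,1/\varepsilon]$. Let $\beta_i$ be the $\beta$-mass of the cell $[x_i-\varepsilon/2,x_i+\varepsilon/2)$, so that $\beta_i\le C\varepsilon$. Call the resulting measure $\nu_\varepsilon$, and put $\ell=\log(1/\varepsilon)$. We claim that, uniformly in $i$ and $j$,
$$f_i=\beta_ie^{zx_i}\{1+O(\varepsilon\ell)\},\qquad A_{ij}=1\{i=j\}+\beta_iL_{ij},\tag{25}$$
where
$$L_{ii}=-\log z+O(\varepsilon^{1/2}\ell),\qquad L_{ij}=T_z(x_i,x_j)+O\big(\varepsilon^{1/2}\ell\,e^{z|x_i-x_j|}\big)\quad(i\ne j).\tag{26}$$

The reason is that the term $2U$ in $\phi$ nearly cancels the product in $\omega$. Set
$$R_i(y)=\sum_{l\ne i}\beta_l\log|y-x_l|-2U(y),$$
and let $d_i(y)$ be the distance from $y$ to $\{x_l:l\ne i\}$. Then
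$$|R_i(y)|\le C\varepsilon\big\{\ell+\log(2+|y|)+\log^+(1/d_i(y))\big\}.\tag{27}$$
To see this, compare the sum with $2U(y)=\int\log|y-x|\,\beta(dx)$ cell by cell. A cell $l\ne i$ at distance at least $\varepsilon$ from $y$ contributes at most $C\varepsilon^2/|y-x_l|$, and these terms add up to $O(\varepsilon\ell)$. The cell $i$, the boundedly many cells near $y$ and the region outside the grid each contribute at most the right side of (27). Direct differentiation also gives $|R_i'(y)|\le C\ell$ for $|y-x_i|\le\varepsilon/2$.

Since $f_i=\beta_ie^{zx_i-R_i(x_i)}/\Gamma(1+\beta_i)$, the first part of (25) follows. Moreover,
$$A_{ij}=\frac{\beta_i}{\Gamma(1+\beta_i)}\int_{x_j-x_i}^\infty g_i(s)\,e^{-zs}\,\frac{ds}s,\qquad g_i(s)=|s|^{\beta_i}e^{R_i(x_i+s)-R_i(x_i)} .$$

Consider first the range $|s|\ge\varepsilon/2$. Let $d(s)\le\varepsilon/2$ be the distance from $s$ to $\varepsilon\mathbb Z$. By (27), $|\log g_i(s)|\le C\varepsilon\log\{(2+|s|)/d(s)\}$. For small $\varepsilon$ this implies
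$$|g_i(s)-1|\le C\varepsilon\{(2+|s|)/d(s)\}^{1/2}.$$
The average of $d^{-1/2}$ over a cell is $C\varepsilon^{-1/2}$. Replacing $g_i$ by $1$ on this range therefore changes the integral by $O(\varepsilon^{1/2}\ell\,e^{z|x_i-x_j|})$.

On the range $|s|<\varepsilon/2$ we have $g_i(s)e^{-zs}=|s|^{\beta_i}\{1+O(\ell|s|)\}$. This range contributes nothing if $j>i$. It contributes $O(\varepsilon\ell)$ if $j<i$, because $|s|^{\beta_i}/s$ is odd. Since
$$T_z(x_i,x_j)=\mathrm{p.v.}\int_{x_j-x_i}^\infty e^{-zs}\,\frac{ds}s,$$
the second part of (26) follows.

If $j=i$, the range $0<s<\varepsilon/2$ contributes $\beta_i^{-1}+\log(\varepsilon/2)+O(\varepsilon\ell^2)$. We also have
$$\int_{\varepsilon/2}^\infty e^{-zs}\,\frac{ds}s=-\gamma-\log(z\varepsilon/2)+O(\varepsilon),\qquad\frac1{\Gamma(1+\beta_i)}=1+\gamma\beta_i+O(\beta_i^2).$$
Together these give the first part of (26). □

STEP 3. We let $\varepsilon\to0$. By fact 2, $\mathcal D_{\nu_\varepsilon}\to\mathcal D_\beta$ weakly on $\mathscr P$, and the integrands in $X$ and $Y$ are continuous by Lemma 2.1. By (5), the exponential in $X$ is at most $e^{-zt}(2+t)^C$. By (17), the exponential in $Y$ has bounded second moment under $\mathcal D_{\nu_\varepsilon}$. Hence
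$$X(\nu_\varepsilon)\to X(\beta),\qquad Y(\nu_\varepsilon)\to Y(\beta).$$

Let $L^\varepsilon$ be the kernel equal to $L_{ij}$ on the product of cells $i$ and $j$, and to zero elsewhere. It defines an operator of finite rank on $L^2(\beta)$, and
$$\det A=\det(1+L^\varepsilon)=e^{\operatorname{tr}L^\varepsilon}\det{}_2(1+L^\varepsilon).$$
By (26), $L^\varepsilon\to T_z$ pointwise off the diagonal, and
$$|L^\varepsilon(x,y)|\le C\big(1+\big|\log|x-y|\big|\big)e^{z|x-y|}.$$
This bound belongs to $L^2(\beta\otimes\beta)$, so the convergence holds in Hilbert–Schmidt norm. Also $\operatorname{tr}L^\varepsilon=\sum_i\beta_iL_{ii}\to-2a\log z$. Therefore
$$\det[A_{ij}]\longrightarrow z^{-2a}\det{}_2(1+T_z)=e^{2a\gamma}\Phi_z(c_z).$$

By (25), replacing $A_{ij}$ with $A_{ij}+f_i$ adds $e_z\otimes1$ to the limiting kernel and $\int e_z\,d\beta$ to the limiting trace. Thus
$$\det[A_{ij}+f_i]\longrightarrow e^{2a\gamma}\Phi_z(c_z+e_z).$$
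Since $\Phi_z(c_z+e_z)-\Phi_z(c_z)=\Lambda_z(e_z)$, (23) gives (22). This completes the proof of Proposition 3.1. □
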